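\documentclass[envcountsame,envcountsect]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Act}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dist}{\mathit{Dist}}
\newcommand{\sub}{\mathit{subDist}}
\newcommand{\bis}{\sim_{\mathrm{d}}}
\newcommand{\dl}{d_{\mathrm{l}}^c}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\dd}{\mathrm{d}}

\title{Characterising Distribution-based Bisimulation for Saturated Nondeterministic Labelled Markov Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Yang, Jansen and Zhang characterised subdistribution bisimilarity of labelled Markov processes by a logic and by a metric. We extend both theorems to nondeterministic processes on arbitrary measurable spaces that have countably many actions or countably many choices and are \emph{saturated}, a closedness condition that includes finite branching. A real-valued logic whose formulae are linear in the subdistribution already suffices. For countably many actions, we show that the saturated processes form a maximal class for this logic. Without saturation, even Hennessy--Milner logic with countable conjunctions can fail, on a countable process that stops after three steps.
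\end{abstract}

\section{Introduction}
\subsection{Nondeterministic Labelled Markov Processes}
A labelled Markov process (LMP) \cite{DEP02} reacts to an action by moving to a random state of a possibly continuous space. The current state and the action determine the law of the next state. Many systems also depend on quantities for which no law is known, such as the decisions of a scheduler or an external disturbance. Nondeterministic labelled Markov processes (NLMPs) \cite{DTW12} model these by offering several laws for one action.

\begin{example}\label{ex:tank}
A reservoir has a water level $x\in[0,1]$. Each day the operator selects one of finitely many gate positions $a$, with outflow $r_a$. The next level is
\[ x'=x-r_a+u+w, \]
where $w$ is Gaussian noise and the inflow $u$ is only known to lie in $[0,1/10]$. The process stops when $x'\notin[0,1]$. An observer sees $a$ but not $u$, so every state has a continuum of transitions with the same label.
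\end{example}

\subsection{Related Work and Motivation}
Logical characterisations of \emph{state} bisimilarity are known for LMPs \cite{DEP02} and for image-finite NLMPs \cite{DTW12}, on analytic spaces with countably many actions. Already for LMPs they can fail on general measurable spaces \cite{T11} or with uncountably many actions \cite{FKP17}.

Bisimulation between \emph{distributions} was studied for labelled Markov chains in \cite{DHR08}. With nondeterminism, logics and metrics for it are available for finite automata \cite{FZ14,FSZ15} and for discrete image-finite systems \cite{DDG15}, and \cite{BSS17} gives a coalgebraic account. Hermanns, Kr\v{c}\'al and K\v{r}et\'insk\'y \cite{HKK14} defined it for continuous nondeterministic systems. For finite automata they showed that it is the kernel of a matrix; see also \cite{FKS15}.

Our starting point is the work of Yang, Jansen and Zhang \cite{YJZ17}. For LMPs with countably many actions on any measurable space, they proved that subdistribution bisimilarity coincides with equivalence in a modal logic $\Lg_0$ (their Thm.~3.2) and with distance zero (their Thm.~4.2). They proposed nondeterminism as future work. We know of no logical characterisation of distribution-based bisimilarity that allows both nondeterminism and continuous state spaces.

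The proofs in \cite{YJZ17} use that a subdistribution has exactly one successor under each action. As soon as states have two choices, the successors can form an infinite-dimensional set, so the usual argument for image-finite systems does not apply either. We work instead with the least linear space of functions that contains the constants and is closed under the Bellman operators. This space replaces the matrix of \cite{HKK14,FKS15}, and it provides a topology in which compactness passes from states to subdistributions.

Several ideas come from elsewhere. Describing convex sets of transitions by suprema of expectations underlies the state-based results of \cite{M13,WSNKF25}. Our compactness argument follows the theory of set-valued integrals \cite{A65,S65}. Saturation and maximal Hennessy--Milner classes are adapted from modal logic \cite{H95}.

We obtain the following results. The state space is any measurable space, and the actions or the choices are assumed to be countable (Def.~\ref{def:nlmp}).
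\begin{itemize}
\item On saturated NLMPs, bisimilarity is characterised by $\Lg_0$ with negation, and also by a logic of linear tests, while $\Lg_0$ itself characterises similarity (Thm.~\ref{thm:main}). This covers finite branching and two standard kinds of compact continuous choice, and it contains \cite[Thm.~3.2]{YJZ17}.
\item For countably many actions, an NLMP is saturated exactly when tests characterise bisimilarity in its union with every saturated NLMP (Thm.~\ref{thm:max}). Countable conjunctions cannot replace saturation, even if states, actions and choices are all countable (Thm.~\ref{thm:inf}).
\item The bisimulation metric equals the supremum of the differences observed by tests. This holds for saturated NLMPs with any discounting factor $c\in(0,1]$, and without saturation for finitely many actions and $c<1$ (Thm.~\ref{thm:metric}).
\end{itemize}

\section{Subdistribution Bisimulation}
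We write $\Dist(S)$ and $\sub(S)$ for the probability and subprobability measures on $S$, $\mu(f)$ for $\int f\,\dd\mu$, and $\|f\|$ for the supremum norm. The Dirac measure $\delta_s$ is defined whether or not $\{s\}$ is measurable. Appendix~\ref{app:basics} lists the standard results that we use.

\subsection{Bisimulations for Nondeterministic Processes}

\begin{definition}\label{def:nlmp}
An NLMP is a tuple $\M=(S,\Sigma,U,(G_a,\tau_a)_{a\in\Act})$ with the following properties.
\begin{itemize}
\item $(S,\Sigma)$ is a measurable space, $U$ is a standard Borel space of choices, and $\Act$ is a set of actions. At least one of $\Act$ and $U$ is countable.
\item $G_a\subseteq S\times U$ is product-measurable, and each section $G_a(s)$, the set of choices available at $s$, is non-empty.
\item $\tau_a$ is a subprobability kernel from $S\times U$ to $S$.
\item Some linear space of bounded measurable functions on $S$ contains the constant $\one$ and is closed under the Bellman operators
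\[ B_af(s)=\sup_{u\in G_a(s)}\tau_a(s,u)(f). \]
\end{itemize}
The least such linear space is denoted by $V$.
\end{definition}

A state refuses an action by moving to the zero measure. LMPs are the case $|U|=1$. The last item is a measurability requirement. It is automatic for countable $U$, and it also follows from the measurability of hit sets required in \cite{DTW12}. Uncountable action sets arise, for instance, when every measurable set of labels counts as an action, as in \cite{HKK14}.

Each $B_a$ is positively homogeneous and satisfies $\|B_af-B_ag\|\le\|f-g\|$. Hence $V$ is separable if $\Act$ is countable: closing $\{\one\}$ under rational linear combinations and the $B_a$ gives a dense subset.

As in \cite{FZ14,HKK14}, choices may be randomised and may depend on the state. For $\rho\in\Dist(U)$ put $\tau_a(s,\rho)=\int\tau_a(s,u)\,\rho(\dd u)$, and let $\Delta_a(s)$ be the set of $\rho$ with $\rho(G_a(s))=1$. A \emph{scheduler} for $\mu$ and $a$ is a measurable map $\sigma:S\to\Dist(U)$ with $\sigma(s)\in\Delta_a(s)$ for $\mu$-almost all $s$. It induces the transition
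\[ \mu\xrightarrow{a}\mu^\sigma:=\int\tau_a(s,\sigma(s))\,\mu(\dd s). \]

\begin{definition}
A relation $R$ on $\sub(S)$ is a simulation if, whenever $\mu\mathrel R\nu$,
\begin{itemize}
\item $\mu(S)\le\nu(S)$, and
\item each transition $\mu\xrightarrow a\mu'$ is matched by some $\nu\xrightarrow a\nu'$ with $\mu'\mathrel R\nu'$.
\end{itemize}
A bisimulation is a symmetric simulation. We write $\mu\preceq_{\mathrm d}\nu$ if a simulation relates $\mu$ to $\nu$, and $\mu\bis\nu$ if a bisimulation does.
\end{definition}

Thus $\bis$ is the relation of \cite[Def.~2.2]{YJZ17}. The Bellman operators, although defined on states, describe the transitions of all subdistributions.

\begin{lemma}\label{lem:bellman}
The $a$-successors of $\mu$ form a non-empty convex set, and
$\sup\{\mu'(f):\mu\xrightarrow a\mu'\}=\mu(B_af)$ for every $f\in V$.
\end{lemma}
\begin{proof}
Mixing schedulers gives convexity, and clearly $\mu^\sigma(f)\le\mu(B_af)$. For $\eta>0$, the set of $(s,u)\in G_a$ with $\tau_a(s,u)(f)>B_af(s)-\eta$ is measurable and has non-empty sections. Lemma~\ref{lem:select} yields a scheduler $\sigma$ with $\mu^\sigma(f)\ge\mu(B_af)-\eta$. \qed
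\end{proof}

\subsection{Saturation}
Let $\theta(\mu)=(\mu(f))_{f\in V}$, a point of the compact space $\prod_{f\in V}[-\|f\|,\|f\|]$, and let
\[ K_a(\mu)=\{\theta(\mu'):\mu\xrightarrow a\mu'\}. \]

\begin{definition}
$\M$ is saturated if $K_a(\delta_s)$ is closed for all $s\in S$ and $a\in\Act$.
\end{definition}

The condition concerns one state at a time. It holds in the following cases, of which the last two are standard in dynamic programming \cite{S75}. Example~\ref{ex:tank} falls under (2).

\begin{proposition}\label{prop:sat}
Each of the following conditions implies that $\M$ is saturated.

(1) Every $G_a(s)$ is finite.

(2) $U$ is compact metric, $G_a=S\times U$, and $u\mapsto\tau_a(s,u)(E)$ is continuous for all $a$, $s$ and $E\in\Sigma$.

(3) $U$ is compact metric, $G_a=S\times U$, $S$ is a metric space with its Borel sets, and $(s,u)\mapsto\tau_a(s,u)(f)$ is continuous for all $a$ and all bounded continuous $f$.

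In (2) and (3), the last item of Def.~\ref{def:nlmp} is automatic.
\end{proposition}
\begin{proof}
In (2), $u\mapsto\tau_a(s,u)(f)$ is continuous for every bounded measurable $f$, by uniform approximation with simple functions. So $B_af$ is a supremum over a countable dense subset of $U$ and is measurable. In (3), $B_a$ preserves bounded continuous functions because $U$ is compact.

In all three cases, therefore, $G_a(s)$ is a compact metric space on which $u\mapsto\tau_a(s,u)(f)$ is continuous for each $f\in V$. Then $K_a(\delta_s)$ is a continuous image of $\Dist(G_a(s))$, which is compact in the topology of weak convergence. \qed
\end{proof}

Even finite branching gives large successor sets. If each state of $[0,1]$ may either stay or stop, the successors of Lebesgue measure are all measures with a density bounded by $1$, and this set is not compact in total variation. The next lemma, proved in Appendix~\ref{app:lift}, provides the compactness that we need.

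\begin{lemma}\label{lem:lift}
If $\M$ is saturated, then $K_a(\mu)$ is compact for all $\mu\in\sub(S)$ and $a\in\Act$.
\end{lemma}

\section{Logical Characterisation}
We first characterise bisimilarity on saturated processes, and then examine what happens outside this class.

\subsection{Logical Characterisation for Saturated Processes}
The two-valued logics are those of \cite{YJZ17}, with the diamond read existentially.

\begin{definition}
For $a\in\Act$ and $q\in\mathbb Q\cap[0,1]$, let
\[ \Lg_0::=\mathbb T\mid\varphi_1\wedge\varphi_2\mid\dia a_q\varphi\mid\dia\varepsilon_q . \]
Here $\mu\models\dia\varepsilon_q$ iff $\mu(S)\ge q$, and $\mu\models\dia a_q\varphi$ iff there is $\mu\xrightarrow a\mu'$ with $\mu'(S)\ge q$ and $\mu'\models\varphi$. Truth and the Boolean connectives have their usual meaning. Adding negation gives $\Lg_\neg$, and adding countable conjunctions as well gives $\Lg_\wedge$.
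\end{definition}

Unlike \cite{YJZ17}, we allow $\dia\varepsilon_q$ below a diamond. This does not change the expressive power of $\Lg_0$, but it lets $\Lg_\neg$ bound the mass of a successor from above. Our second logic is real-valued.

\begin{definition}
Tests are generated by
\[ f::=\one\mid -f\mid f\oplus_p g\mid\dia af\qquad(a\in\Act,\ p\in[0,1]). \]
A test is positive if it contains no minus sign. Given $c\in(0,1]$, a test $f$ denotes a function $f^c:S\to[-1,1]$, where
\[ \one^c=\one,\quad(-f)^c=-f^c,\quad(f\oplus_pg)^c=pf^c+(1-p)g^c,\quad(\dia af)^c=cB_af^c. \]
Its value at $\mu$ is $\mu(f^c)$. For $c=1$ we omit the superscript.
\end{definition}

In contrast to the real-valued formulae of \cite{DDG15,YJZ17}, which use minima and truncation, every test is linear in $\mu$. For each $c$, the positive multiples of the functions $f^c$ form a linear space closed under the $B_a$, so they form $V$. Hence $\mu$ and $\nu$ agree on all tests iff $\theta(\mu)=\theta(\nu)$, whatever $c$ is.

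The following is our main theorem. Its proof is in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $\M$ be a saturated NLMP and $\mu,\nu\in\sub(S)$.

(1) The following are equivalent:
\begin{itemize}
\item[(a)] $\mu\bis\nu$;
\item[(b)] $\mu$ and $\nu$ satisfy the same formulae of $\Lg_\neg$;
\item[(c)] $\mu(f)=\nu(f)$ for every test $f$.
\end{itemize}

(2) The following are equivalent:
\begin{itemize}
\item[(a)] $\mu\preceq_{\mathrm d}\nu$;
\item[(b)] every formula of $\Lg_0$ satisfied by $\mu$ is satisfied by $\nu$;
\item[(c)] $\mu(f)\le\nu(f)$ for every positive test $f$.
\end{itemize}
\end{theorem}

An LMP is saturated, and since its successors are unique, mutual similarity is a bisimulation. So part (2) contains \cite[Thm.~3.2]{YJZ17}. With nondeterminism, negation and averaging are both needed.

\begin{example}
Let $\bot$ refuse all actions. Under $a$, let $s$ move to $\delta_\bot$, and let $t$ choose between $\delta_\bot$ and the zero measure. Then $\delta_s$ and $\delta_t$ simulate each other, so they agree on $\Lg_0$. But $\dia a(-\one)$ is $-1$ at $s$ and $0$ at $t$.

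Next, let $b_1$ and $b_2$ lead to $\delta_\bot$ wherever they are enabled. Under $a$, let $s'$ choose between a state enabling both and a state enabling neither, and let $t'$ choose between a state enabling only $b_1$ and one enabling only $b_2$. Tests without $\oplus$ agree at $s'$ and $t'$. The test $\dia a(\dia{b_1}\one\oplus_{1/2}\dia{b_2}\one)$ has values $1$ and $1/2$.
\end{example}

The theorem also extends the implication from event bisimilarity \cite{DDLP06} to subdistribution bisimilarity stated in \cite[Thm.~3.12]{YJZ17}.

\begin{corollary}
Let $\M$ be saturated, and let $\Lambda\subseteq\Sigma$ be a $\sigma$-algebra whose bounded measurable functions are closed under every $B_a$. If $\mu$ and $\nu$ agree on $\Lambda$, then $\mu\bis\nu$.
\end{corollary}
\begin{proof}
By minimality, every function in $V$ is $\Lambda$-measurable. \qed
\end{proof}

\subsection{Limits of the Characterisation}
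Two processes with the same actions are compared in their disjoint union $\M+\mathcal N$. For such comparisons by tests, saturation is necessary as well as sufficient (Appendix~\ref{app:max}).

\begin{theorem}\label{thm:max}
Let $\Act$ be countable. An NLMP $\M$ is saturated if and only if, for every saturated NLMP $\mathcal N$ over $\Act$, any two subdistributions of $\M+\mathcal N$ that agree on all tests are bisimilar.
\end{theorem}

One might expect a stronger logic to cover more processes. For ordinary transition systems, countable conjunctions handle countable branching. Between distributions this is false.

\begin{theorem}\label{thm:inf}
There is an NLMP with countable $S$, $\Act$ and $U$, in which every run has at most three steps, and which has states $s,s'$ such that $\delta_s$ and $\delta_{s'}$ satisfy the same formulae of $\Lg_\wedge$ but are not bisimilar.
\end{theorem}

The reason is that the distributions matched by some successor of a given state may form a non-Borel analytic set. In the last layer of the process, formulae define only Borel sets. The construction is in Appendix~\ref{app:inf}.

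\section{Metrics}
\subsection{Metrics and Approximating Bisimulation}
The metric of \cite{YJZ17} is a supremum over words, which presupposes unique successors. By \cite[Prop.~4.6]{YJZ17} it has an equivalent coinductive description, and we use that as the definition.

\begin{definition}
Let $c\in(0,1]$. A family $(R_\epsilon)_{\epsilon\ge0}$ of symmetric relations on $\sub(S)$ is an approximating bisimulation if, whenever $\mu\mathrel{R_\epsilon}\nu$,
\begin{itemize}
\item $|\mu(S)-\nu(S)|\le\epsilon$, and
\item each $\mu\xrightarrow a\mu'$ is matched by some $\nu\xrightarrow a\nu'$ with $\mu'\mathrel{R_{\epsilon/c}}\nu'$.
\end{itemize}
Let $d^c(\mu,\nu)$ be the infimum of all $\epsilon$ such that $\mu\mathrel{R_\epsilon}\nu$ for some such family. The logical distance is
\[ \dl(\mu,\nu)=\sup\{|\mu(f^c)-\nu(f^c)|:f\text{ a test}\}. \]
\end{definition}

\begin{theorem}\label{thm:metric}
(1) If $\M$ is saturated and $c\in(0,1]$, then $d^c=\dl$, the infimum defining $d^c$ is attained, and $d^c(\mu,\nu)=0$ iff $\mu\bis\nu$.

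(2) If $\Act$ is finite and $c<1$, then $d^c=\dl$ whether or not $\M$ is saturated.
\end{theorem}

The proof is in Appendix~\ref{app:metric}. Combining (2) with Thm.~\ref{thm:max} gives a description of saturation that does not mention any logic.

\begin{corollary}
Let $\Act$ be finite and $c<1$. Then $\M$ is saturated iff $d^c(\mu,\nu)=0$ implies $\mu\bis\nu$ in $\M+\mathcal N$ for every saturated $\mathcal N$ over $\Act$.
\end{corollary}

\subsection{Linearity, Continuity and Cancellation}
Because tests are linear, the closure properties in \cite[Props.~4.13 and~4.15]{YJZ17} carry over, together with a cancellation law. Below, all sums are assumed to be subdistributions, and convergence means convergence on every measurable set.

\begin{proposition}
Let $\M$ be saturated.

(1) If $\mu_i\bis\nu_i$ and $p_i\ge0$ for $i=1,2,\dots$, then $\sum_ip_i\mu_i\bis\sum_ip_i\nu_i$.

(2) If $\mu_i\bis\nu_i$, $\mu_i\to\mu$ and $\nu_i\to\nu$, then $\mu\bis\nu$.

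(3) $d^c(\lambda+p\mu,\lambda+p\nu)=p\,d^c(\mu,\nu)$ for $p>0$. In particular, $\lambda+p\mu\bis\lambda+p\nu$ implies $\mu\bis\nu$.
\end{proposition}
\begin{proof}
For bounded measurable $f$, the map $\mu\mapsto\mu(f)$ preserves these sums and limits. Apply Thms.~\ref{thm:main} and~\ref{thm:metric}. \qed
\end{proof}

\begin{example}
Let $s$ have the choices $r\delta_\bot$ for rational $r\in(0,1)$, and let $t$ have the choices $0$ and $\delta_\bot$. For $q\in(0,1]$, the successors of $q\delta_s+(1-q)\delta_t$ are the $r\delta_\bot$ with real $r\in(0,1)$. So this mixture is bisimilar to $\delta_s$, whereas $\delta_t$ is not. Thus continuity and cancellation can fail without saturation.
\end{example}

\section{Conclusion}
The logical and metric characterisations of subdistribution bisimilarity extend from LMPs to saturated NLMPs, with no assumption on the state space. For countably many actions this class is maximal for linear tests, and outside it even countable conjunctions may fail.

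Some questions remain. We have not treated processes in which actions and choices are both uncountable, where our proof of Lemma~\ref{lem:lift} does not apply. Theorem~\ref{thm:max} concerns tests, and it would be interesting to describe the maximal classes for $\Lg_\neg$. Parallel composition and internal actions are also left for later work.

\appendix

\section{Basics in Measure Theory}\label{app:basics}
If $U$ is standard Borel, so is $\Dist(U)$. For bounded product-measurable $h$ on $S\times U$, the map $(s,\rho)\mapsto\int h(s,u)\,\rho(\dd u)$ is product-measurable, by the monotone class theorem.

\begin{lemma}[Measurable choice \cite{A69}]\label{lem:select}
Let $(S,\Sigma,\mu)$ be a finite measure space and $Z$ a non-empty standard Borel space. If $H\subseteq S\times Z$ is product-measurable and almost all its sections are non-empty, then some measurable $h:S\to Z$ satisfies $(s,h(s))\in H$ for almost all $s$.
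\end{lemma}

In a Hilbert space, a norm-closed convex set is weakly closed, and it is weakly compact if it is also bounded.

Let $\N=\{1,2,\dots\}$. We use these facts about analytic subsets of Polish spaces \cite{K95}. They are the projections of Borel sets, and equally the projections of closed sets along $\N^\N$. The non-empty ones are continuous images of $\N^\N$. They are measurable for the completion of every finite Borel measure. An analytic set with analytic complement is Borel (Souslin's theorem), and $\{0,1\}^\N$ has an analytic subset that is not Borel.

\section{Proof of Lemma~\ref{lem:lift}}\label{app:lift}
\begin{proof}
Fix $a$ and $\mu$. Put $k(s,\rho)=\theta(\tau_a(s,\rho))$. By saturation, the convex set
\[ K(s):=K_a(\delta_s)=\{k(s,\rho):\rho\in\Delta_a(s)\} \]
is compact. Let $V_1$ be the unit ball of $V$.

\emph{Step 1.} We find a countable set $D=\{f_1,f_2,\dots\}\subseteq V_1$ such that for each $f\in V$, for $\mu$-almost all $s$,
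\begin{equation}\label{eq:det}
\text{two points of }K(s)\text{ that agree on }D\text{ also agree on }f.
\end{equation}
The null set may depend on $f$. If $\Act$ is countable, take $D$ dense in $V_1$.

Otherwise $U$ is countable. Let $(\rho_j,\rho_j')_{j\in\N}$ be dense in $\Dist(U)^2$ for total variation. For non-empty countable $D\subseteq V_1$, define
\begin{align*}
q_D(s,\rho,\rho')&=\sup_{g\in D}|\tau_a(s,\rho)(g)-\tau_a(s,\rho')(g)|,\\
J(D)&=\sum_j2^{-j}\int q_D(s,\rho_j,\rho_j')\,\mu(\dd s).
\end{align*}
The function $J$ is bounded and monotone. It therefore attains its supremum at the union $D$ of a maximising sequence. For $f\in V_1$ we have $J(D\cup\{f\})=J(D)$. So for almost all $s$, the functions $q_{D\cup\{f\}}(s,\cdot,\cdot)$ and $q_D(s,\cdot,\cdot)$ agree at every $(\rho_j,\rho'_j)$. Both are Lipschitz for total variation, so they agree everywhere. This gives \eqref{eq:det} for $f\in V_1$, and for all $f\in V$ by scaling.

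\emph{Step 2.} Let $e(x)=(2^{-i}x(f_i))_i\in\ell^2$. This map is continuous and affine, so $e(K(s))$ is compact and convex. In the Hilbert space $L^2(\mu;\ell^2)$, consider
\[ Z=\{z:z(s)\in e(K(s))\text{ for almost all }s\}. \]
It is bounded and convex. It is norm-closed, because a norm-convergent sequence has a subsequence converging almost everywhere. So $Z$ is weakly compact.

Each scheduler $\sigma$ gives an element $z_\sigma(s)=e(k(s,\sigma(s)))$ of $Z$. Conversely, every $z\in Z$ has this form: apply Lemma~\ref{lem:select} to the measurable set
\[ \{(s,\rho):\rho\in\Delta_a(s),\ e(k(s,\rho))=z(s)\}. \]

\emph{Step 3.} For $f\in V$ define $L_f:Z\to\mathbb R$ by
\[ L_f(z_\sigma)=\mu^\sigma(f)=\int k(s,\sigma(s))(f)\,\mu(\dd s). \]
This is well defined by \eqref{eq:det}, and it is affine because schedulers can be mixed.

Suppose that $z_{\sigma_n}\to z_\sigma$ almost everywhere. For almost all $s$, every cluster point of $(k(s,\sigma_n(s)))_n$ in $K(s)$ agrees with $k(s,\sigma(s))$ on $D$, and hence on $f$. As $K(s)$ is compact, it follows that $k(s,\sigma_n(s))(f)\to k(s,\sigma(s))(f)$. Dominated convergence gives $L_f(z_{\sigma_n})\to L_f(z_\sigma)$. By passing to subsequences, we conclude that $L_f$ is norm-continuous.

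The sets $\{L_f\le r\}$ and $\{L_f\ge r\}$ are thus convex and norm-closed, hence weakly closed. So every $L_f$ is weakly continuous, and $K_a(\mu)=\{(L_f(z))_{f\in V}:z\in Z\}$ is compact. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We need two lemmas. The first turns tests into formulae, and the second produces matching transitions.

\begin{lemma}[Translation]\label{lem:translate}
For every test $f$ and all reals $p<q$, there is $\varphi_{f,p,q}\in\Lg_\neg$ such that, in every NLMP,
\[ \mu(f)\ge q\ \Longrightarrow\ \mu\models\varphi_{f,p,q}\ \Longrightarrow\ \mu(f)>p. \]
If $f$ is positive, the formula is equivalent to a finite, possibly empty, disjunction of formulae of $\Lg_0$.
\end{lemma}
\begin{proof}
We use induction on the test.
\begin{itemize}
\item For $\one$, take $\mathbb T$ if $p<0$. Otherwise take the empty disjunction if $q>1$, and $\dia\varepsilon_r$ with rational $r\in(p,q)$ if $q\le1$.
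\item For $-f$, take $\neg\varphi_{f,-q,-p}$.
\item For $\dia af$, take $\dia a_0\varphi_{f,p,(p+q)/2}$. This is correct by Lemma~\ref{lem:bellman}.
\item For $f\oplus_tg$, let $\eta=(q-p)/2$. Choose a finite set $Q$ such that the intervals $[r,r+\eta]$ with $r\in Q$ cover $[-1,1]$. Take the disjunction of
\[ \varphi_{f,r-\eta,r}\wedge\varphi_{g,r'-\eta,r'}\qquad(r,r'\in Q,\ tr+(1-t)r'\ge q-\eta). \]
If the value is at least $q$, rounding $\mu(f)$ and $\mu(g)$ down to $Q$ gives a true disjunct. If a disjunct is true, the value exceeds $q-2\eta=p$.
\end{itemize}
The last claim holds because conjunction and diamonds distribute over finite disjunctions. \qed
\end{proof}

\begin{lemma}[Transfer]\label{lem:transfer}
Let $F\subseteq V$ be convex and $\epsilon\ge0$. Suppose that $\mu'(f)\le\nu(B_af)+\epsilon$ for all $f\in F$.

(1) For all $f_1,\dots,f_n\in F$ and $\eta>0$, there is $\nu\xrightarrow a\nu'$ with $\mu'(f_i)\le\nu'(f_i)+\epsilon+\eta$ for each $i$.

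(2) If $\M$ is saturated, there is $\nu\xrightarrow a\nu'$ with $\mu'(f)\le\nu'(f)+\epsilon$ for all $f\in F$.
\end{lemma}
\begin{proof}
(1) Otherwise the non-empty convex set $\{(\nu'(f_i))_i:\nu\xrightarrow a\nu'\}\subseteq\mathbb R^n$ misses the open orthant $\{x:x_i>\mu'(f_i)-\epsilon-\eta\text{ for all }i\}$. Separate them by a non-zero linear functional with coefficients $p_i$, larger on the orthant. It is bounded below there, so all $p_i\ge0$, and we may assume $\sum_ip_i=1$. Then $f=\sum_ip_if_i$ lies in $F$, and Lemma~\ref{lem:bellman} gives
\[ \nu(B_af)=\sup_{\nu\xrightarrow a\nu'}\nu'(f)\le\mu'(f)-\epsilon-\eta, \]
contrary to the hypothesis.

(2) The sets $\{x\in K_a(\nu):\mu'(f)\le x(f)+\epsilon+\eta\}$, for $f\in F$ and $\eta>0$, are closed in $K_a(\nu)$. By (1) they have the finite intersection property. By Lemma~\ref{lem:lift} they have a common point. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
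We treat both parts together.

(a)$\Rightarrow$(b). A simulation preserves $\dia\varepsilon_q$ by its first clause. It preserves $\dia a_q\varphi$ whenever it preserves $\varphi$, since a witness is matched by a related successor of at least the same mass. So by induction it preserves $\Lg_0$. For a symmetric simulation the induction also passes through negation, and thus covers all of $\Lg_\wedge$.

(b)$\Rightarrow$(c). Suppose that $\mu(f)>\nu(f)$; in part (1) any inequality can be put in this form by changing the sign of $f$. Lemma~\ref{lem:translate} with $p=\nu(f)$ and $q=\mu(f)$ gives a formula true at $\mu$ and false at $\nu$. If $f$ is positive, one of its $\Lg_0$ disjuncts has the same property.

(c)$\Rightarrow$(a). Let $F$ be the convex set of functions denoted by tests in part (1), and by positive tests in part (2). Define $\mu\mathrel R\nu$ iff $\mu(f)\le\nu(f)$ for all $f\in F$. In part (1), $R$ is symmetric because $F=-F$. Let $\mu\mathrel R\nu$. The test $\one$ gives $\mu(S)\le\nu(S)$. If $\mu\xrightarrow a\mu'$, then
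\[ \mu'(f)\le\mu(B_af)\le\nu(B_af)\qquad(f\in F), \]
since $B_af\in F$. Lemma~\ref{lem:transfer}(2) with $\epsilon=0$ gives $\nu\xrightarrow a\nu'$ with $\mu'\mathrel R\nu'$. So $R$ is a simulation. \qed
\end{proof}

Only the last implication used saturation. In every NLMP, bisimilar subdistributions agree on $\Lg_\wedge$ and on all tests.

\section{Proof of Theorem~\ref{thm:max}}\label{app:max}
\begin{proof}
Tests are evaluated separately on the two parts of a disjoint union. So a union of two saturated processes is saturated, and Thm.~\ref{thm:main} gives one direction.

For the converse, we build a saturated process $\mathcal N$ from $\M$, in the spirit of the belief-state construction. Let $X$ be the closure of $\theta(\sub(S))$. Each $x\in X$ is a linear functional on $V$ with $|x(f)|\le x(\one)\|f\|$. Since $V$ is separable, $X$ is compact and metrisable. If $y\in X$ and $y(\one)>0$, then $y/y(\one)\in X$, as one sees by normalising approximating subdistributions.

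The states of $\mathcal N$ are the $x\in X$ with $x(\one)=1$, with their Borel sets, and the choice space is $X$. Put
\begin{align*}
\hat G_a(x)&=\{y\in X:y(f)\le x(B_af)\text{ for all }f\in V\},\\
\hat\tau_a(x,y)&=y(\one)\,\delta_{y/y(\one)},
\end{align*}
where the latter is the zero measure if $y(\one)=0$. The set $\hat G_a$ is closed. For $f\in V$ let $\hat f(x)=x(f)$. Then $\hat\tau_a(x,y)(\hat f)=y(f)$.

Given $x$ and $f$, choose $\mu_n$ with $\theta(\mu_n)\to x$. By Lemma~\ref{lem:bellman} there are transitions $\mu_n\xrightarrow a\mu_n'$ with $\mu_n'(f)\ge\mu_n(B_af)-1/n$. Any cluster point $y$ of $(\theta(\mu_n'))_n$ lies in $\hat G_a(x)$ and satisfies $y(f)=x(B_af)$. So $\hat G_a(x)$ is non-empty, and the Bellman operator of $\mathcal N$ sends $\hat f$ to $\widehat{B_af}$.

Thus $\mathcal N$ is an NLMP whose space $V$ is $\{\hat f:f\in V\}$, and each test $f$ has value $x(f)$ at $x$. The sets $\hat G_a(x)$ are compact and $y\mapsto y(f)$ is continuous, so $\mathcal N$ is saturated by the argument of Prop.~\ref{prop:sat}.

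Let $s\in S$ and $x=\theta(\delta_s)$. Then $\delta_s$ and $\delta_x$ agree on all tests in $\M+\mathcal N$, so they are bisimilar by hypothesis. Let $y$ lie in the closure of $K_a(\delta_s)$. Then $y\in\hat G_a(x)$, so $\delta_x\xrightarrow a\hat\tau_a(x,y)$. This transition is matched by some $\delta_s\xrightarrow a\nu$. Bisimilar subdistributions agree on tests, so $\theta(\nu)=y$. Hence $K_a(\delta_s)$ is closed. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:inf}}\label{app:inf}
\begin{proof}
\emph{Step 1: an analytic relation.}
Let $Y\subseteq\{0,1\}^\N$ be analytic and not Borel, and let $h:\N^\N\to Y$ be a continuous surjection. Let $H=\bigcup_{k\in\N}H_k$, where
\[ H_k=\{(x,h(z)):x,z\in\N^\N,\ z_n\le x_n+k\text{ for all }n\}. \]
Each $H_k$ is closed in $\N^\N\times\{0,1\}^\N$. Indeed, along a convergent sequence in $H_k$ the witnesses $z$ are bounded in each coordinate, so they have a convergent subsequence. Hence $H$ is Borel, and
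\[ P=(\N^\N\times Y)\setminus H \]
is analytic. It is non-empty because $Y$ is not Borel. We claim:
\begin{equation}\label{eq:null}
\text{for each }m\in\Dist(\{0,1\}^\N)\text{ there is }x\text{ such that }\{y:(x,y)\in P\}\text{ is }m\text{-null.}
\end{equation}
Take a Borel set $Y'\subseteq Y$ with $Y\setminus Y'$ null. By Lemma~\ref{lem:select} there is a measurable map $z$ with $h(z(y))=y$ almost everywhere on $Y'$. Choose $x_n$ with $m\{y\in Y':z(y)_n>x_n\}\le2^{-n}$. By the Borel--Cantelli lemma, $(x,y)\in H$ for almost all $y\in Y'$. This proves \eqref{eq:null}.

Since $P$ is analytic, there is a tree $T$ of words over $\N\times\{0,1\}\times\N$ whose set $[T]$ of infinite branches projects onto $P$ in the first two components. We omit the empty word from $T$. Let $W$ be the set of non-empty binary words, and write $[t]$ for the cylinder of a word $t$. By Kolmogorov's extension theorem, a summable $w:T\to[0,\infty)$ satisfies
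\begin{equation}\label{eq:flow}
w(t)=2\sum_{t'\text{ child of }t}w(t')\quad\text{for all }t\in T
\end{equation}
iff $w(t)=2^{-|t|}\omega([t])$ for a finite measure $\omega$ on $[T]$. In that case $w$ and $\omega$ have the same total mass. The same holds for $W$ and $\{0,1\}^\N$.

\medskip
\emph{Step 2: the process.}
Let $I$ be the disjoint union of $\N\times\N$ and $W$. A node $t\in T$ of length $n$ \emph{covers} two elements of $I$. One is $(n,j)$, where $j$ is the first component of the last letter of $t$. The other is the word formed by the second components of $t$.

The states are $s$ and $s'$, the \emph{middle} states $o$, $p_n$ ($n\in\N$) and $r_v$ ($v\in W$), the \emph{leaves} $E=I\uplus T$, and $\bot$. Consider the linear functionals
\begin{align*}
\ell_i(w)&=w(i)+\tfrac12\textstyle\sum_{t\text{ covers }i}w(t)&&(i\in I),\\
\ell_t(w)&=w(t)-2\textstyle\sum_{t'\text{ child of }t}w(t')&&(t\in T),\\
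\ell_v'(w)&=w(r_v)-2w(r_{v0})-2w(r_{v1})&&(v\in W).
\end{align*}
Each of these functionals $\ell$ is an action. Under it, every middle state or leaf $e$ has the single choice $\frac14(2+\ell(\delta_e))\delta_\bot$. There is one further action $a$, with these choices:
\begin{itemize}
\item every middle state has $\frac1k\delta_t+(1-\frac1k)\delta_e$ for all $k\in\N$, $t\in T$ and $e\in E$;
\item in addition, $p_n$ has $\delta_{(n,j)}$ for all $j\in\N$, and $r_v$ has $\delta_v$;
\item $s$ has $\frac12\sum_n2^{-n}\delta_{p_n}+\frac12\delta_{r_v}$ for all $v\in W$;
\item $s'$ has the choices of $s$, and also $\delta_o$.
\end{itemize}
All other transitions lead to the zero measure. States, actions and choices are countable, and runs have at most three steps.

The mixtures of the choices in the first item form exactly the set
\[ O=\{w\in\Dist(E):w(T)>0\}. \]
For $\beta\in\Dist(W)$ and $\xi\in\Dist(\N^\N)$, put
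\begin{align*}
\mu_\beta&=\tfrac12\textstyle\sum_n2^{-n}\delta_{p_n}+\tfrac12\sum_v\beta(v)\delta_{r_v},\\
w_{\xi,\beta}&=\tfrac12\textstyle\sum_{n,j}2^{-n}\xi\{x:x_n=j\}\,\delta_{(n,j)}+\tfrac12\beta .
\end{align*}
We record four facts.
\begin{itemize}
\item[(i)] The $a$-successors of $\delta_s$ are the $\mu_\beta$. Those of $\delta_{s'}$ are the $q\delta_o+(1-q)\mu_\beta$ with $q\in[0,1]$.
\item[(ii)] The $a$-successors of $\mu_\beta$ are the members of $O$ and the $w_{\xi,\beta}$. For $q>0$, those of $q\delta_o+(1-q)\mu_\beta$ are just the members of $O$. Indeed, any use of the first item with positive probability puts the result in $O$, and each member of $O$ arises when all middle states use the same mixture.
\item[(iii)] Two distributions on $E$ are bisimilar iff they agree on all $\ell_i$ and $\ell_t$. The masses of their successors reveal these values, and equal values give identical successors.
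\item[(iv)] Each formula of $\Lg_\wedge$ defines a Borel subset of $\Dist(E)$. This follows by induction on $\sub(E\cup\{\bot\})$, where every action acts as a map that is continuous for total variation.
\end{itemize}

\medskip
\emph{Step 3: $\delta_s$ and $\delta_{s'}$ are not bisimilar.}
Otherwise $\delta_o\bis\mu_\beta$ for some $\beta$. Then every $\ell'_v(\mu_\beta)$ vanishes, so $\beta(v)=2^{-|v|}m([v])$ for a probability measure $m$. Take $x$ as in \eqref{eq:null}. By (ii), $w_{\delta_x,\beta}$ is bisimilar to some $w\in O$.

We apply (iii). The functionals $\ell_t$ show that $w$ satisfies \eqref{eq:flow} on $T$, so it defines a non-zero measure $\omega$ on $[T]$. For $j\ne x_n$ we have $\ell_{(n,j)}(w)=0$, so $\omega$-almost every branch has first component $x$. Let $\omega_2$ be the second marginal of $\omega$. For $v\in W$,
\[ \tfrac12\,2^{-|v|}\omega_2([v])\le\ell_v(w)=\tfrac12\,2^{-|v|}m([v]). \]
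Hence $\omega_2\le m$. But $\omega_2$ is concentrated on the $m$-null set $\{y:(x,y)\in P\}$. So $\omega=0$, a contradiction.

\medskip
\emph{Step 4: no formula separates them.}
Fix $\varphi\in\Lg_\wedge$, and let $\Phi$ be its countable set of subformulae. By (i), it suffices to show that each $\nu=q\delta_o+(1-q)\mu_\beta$ with $q>0$ agrees on $\Phi$ with some $\mu_\gamma$. An induction over $\Phi$ then shows that $\delta_s$ and $\delta_{s'}$ agree on $\varphi$.

Let $N$ be the set of $w\in\Dist(E)$ that satisfy some $\psi\in\Phi$ which no member of $O$ satisfies. It is Borel by (iv), and none of its members is bisimilar to a member of $O$. For $y\in\{0,1\}^\N$, put
\[ \gamma_y=q\textstyle\sum_n2^{-n}\delta_{y_1\cdots y_n}+(1-q)\beta. \]
Then $\ell_v'(\mu_{\gamma_y})=(1-q)\ell_v'(\mu_\beta)=\ell_v'(\nu)$ for all $v$. So $\mu_{\gamma_y}$ and $\nu$ have the same mass, and the same successors under every action other than $a$. Suppose that
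\begin{equation}\label{eq:goal}
w_{\xi,\gamma_y}\notin N\quad\text{for all }\xi\in\Dist(\N^\N).
\end{equation}
By (ii), each of $\mu_{\gamma_y}$ and $\nu$ then satisfies a formula $\dia a_r\psi\in\Phi$ iff some member of $O$ satisfies $\psi$. So they agree on $\Phi$. It remains to find $y$ satisfying \eqref{eq:goal}.

Consider the set
\[ D=\{y:\text{for some }\xi,\ w_{\xi,\gamma_y}\in N\text{ and }\xi\{x:(x,y)\in H\}=0\}. \]
It is the projection of a Borel set, hence analytic. We show that $D\cap Y=\varnothing$. Let $y\in Y$ and $\xi\{x:(x,y)\in H\}=0$. Then $(x,y)\in P$ for $\xi$-almost all $x$. By Lemma~\ref{lem:select}, some probability measure $\omega$ on $[T]$ has marginal $\xi\times\delta_y$ in the first two components. Define
\[ w(t)=q\,2^{-|t|}\omega([t])\quad(t\in T),\qquad w(i)=(1-q)\,w_{\xi,\beta}(i)\quad(i\in I). \]
Then $w$ is a distribution with $w(T)=q$, so $w\in O$. Moreover,
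\[ \ell_t(w)=0,\qquad\ell_{(n,j)}(w)=\tfrac12\,2^{-n}\xi\{x:x_n=j\},\qquad\ell_v(w)=\tfrac12\gamma_y(v). \]
By (iii), $w\bis w_{\xi,\gamma_y}$, and so $w_{\xi,\gamma_y}\notin N$. Thus $y\notin D$.

By Souslin's theorem, $D$ is not the complement of $Y$. Pick $y\notin Y\cup D$. As $y\notin Y$, no pair $(x,y)$ lies in $H$. So $y\notin D$ says exactly that \eqref{eq:goal} holds. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:metric}}\label{app:metric}
\begin{proof}
First we show $\dl\le d^c$ in every NLMP. Given an approximating bisimulation, we prove by induction on $f$, for all $\epsilon$ at once, that $\mu\mathrel{R_\epsilon}\nu$ implies $|\mu(f^c)-\nu(f^c)|\le\epsilon$. Only $\dia af$ needs an argument. Each $\mu\xrightarrow a\mu'$ is matched by some $\nu'$ with $\mu'(f^c)\le\nu'(f^c)+\epsilon/c$. Lemma~\ref{lem:bellman} gives $c\,\mu(B_af^c)\le c\,\nu(B_af^c)+\epsilon$, and the reverse inequality is symmetric.

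For the other direction, let $F=\{f^c:f\text{ a test}\}$. This set is convex, contains $\one$, and is closed under $g\mapsto-g$ and $g\mapsto cB_ag$. So $|\mu(S)-\nu(S)|\le\dl(\mu,\nu)$, and $\mu\xrightarrow a\mu'$ implies
\begin{equation}\label{eq:step}
\mu'(g)\le\mu(B_ag)\le\nu(B_ag)+\dl(\mu,\nu)/c\qquad(g\in F).
\end{equation}

(1) By \eqref{eq:step}, Lemma~\ref{lem:transfer}(2) and $F=-F$, there is $\nu\xrightarrow a\nu'$ with $\dl(\mu',\nu')\le\dl(\mu,\nu)/c$. So the relations $\{(\mu,\nu):\dl(\mu,\nu)\le\epsilon\}$ form an approximating bisimulation. This proves $d^c=\dl$ and that the infimum is attained. Finally, $\dl(\mu,\nu)=0$ iff $\theta(\mu)=\theta(\nu)$, which by Thm.~\ref{thm:main} means $\mu\bis\nu$.

(2) We first show that $F$ is totally bounded for the supremum norm. Let $F_0$ be the convex hull of $\pm\one$, and let $F_{n+1}$ be the convex hull of $\pm\one$ and the sets $\pm cB_aF_n$ for $a\in\Act$. Lipschitz images, finite unions and convex hulls preserve total boundedness, so each $F_n$ is totally bounded. Every element of $F$ is a convex combination of $\pm\one$ and functions $\pm cB_ag$ with $g\in F$. By induction on $n$, it lies within $c^{n+1}$ of $F_n$. Since $c<1$, the set $F$ is totally bounded.

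Now let $\alpha=\dl(\mu,\nu)<\epsilon$ and $\mu\xrightarrow a\mu'$. Choose $\eta>0$ with $\alpha/c+3\eta<\epsilon/c$. Using \eqref{eq:step}, apply Lemma~\ref{lem:transfer}(1) to a finite $\eta$-net in $F$. This gives $\nu\xrightarrow a\nu'$ with
\[ \dl(\mu',\nu')\le\alpha/c+3\eta<\epsilon/c. \]
So the relations $\{(\mu,\nu):\dl(\mu,\nu)<\epsilon\}$ form an approximating bisimulation, and $d^c\le\dl$. \qed
\end{proof}

\end{document}
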